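# The Price of Small Residual Hypotheses in Angluin-Style Learning of NFA

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm NL\* learns the canonical residual finite-state automaton (RFSA) of a regular language. Its guarantees, however, refer to the minimal DFA, which may be exponentially larger. We determine what it costs to work with small RFSA throughout. Fix an alphabet of σ ≥ 3 letters. Let the target have an RFSA with at most k states, and let equivalence queries be restricted to RFSA with at most h states. For k ≤ h ≤ 2^{k−κ√k}, with κ a constant, the optimal worst-case number of membership and equivalence queries is

$$2^{(\sigma-1)k^2-(\log_2 h)^2+o(k^2)}.$$

For h ≥ 2^k, it falls to O(k²4^k). Over two letters, the lower bound holds in the same range, and we match it for h ≤ 2^{k/2}. In particular, with RFSA hypotheses of subexponential size, no learner improves on the leading exponent of exhaustive search.

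## 1 Introduction

Angluin's algorithm L\* infers a minimal deterministic finite-state automaton (DFA) from membership and equivalence queries [Angluin, 1987]. In verification, each equivalence query hands a hypothesis to a model checker. The size of the hypotheses therefore matters, along with the number of queries.

This makes *residual finite-state automata* (RFSA) attractive. They form a class of non-deterministic automata (NFA) with canonical representatives that can be exponentially smaller than minimal DFA [Denis *et al.*, 2002]. The algorithm NL\* of Bollig, Habermehl, Kern and Leucker learns the canonical RFSA with O(n²) equivalence and O(m|Σ|n³) membership queries [Bollig *et al.*, 2009]. Here, m is the length of the longest counterexample and n is the size of the minimal *DFA*. The learners of [Kasprzik, 2010] and [Chubachi *et al.*, 2019] are also analysed in terms of DFA size, and the latter reduces the dependence on m to log m.

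NL\* can be run so that it submits RFSA only. A hypothesis that contradicts the observation table comes with a free counterexample, and every other hypothesis is a canonical RFSA by Theorem 1 of [Bollig *et al.*, 2009] (compare [Berndt *et al.*, 2017] for alternating automata). Yet the analysis bounds the size of these hypotheses only by n, which can be close to 2^k for a target with k states. We ask how far that size can be reduced, and at what price.

Earlier negative results concern other resources. NFA cannot be learned from polynomially many equivalence queries of polynomial size alone [Angluin, 1990]. Under cryptographic assumptions, membership queries do not make them learnable in polynomial time [Angluin and Kharitonov, 1995]. RFSA have no characteristic samples of polynomial size [Denis *et al.*, 2004]. None of these results determines the number of queries when both kinds are available and computation is free.

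In this paper, we find that number up to lower-order terms in the exponent. Let the alphabet have a fixed size σ, let hypotheses be RFSA with at most h states, and let k ≤ h ≤ 2^{k−κ√k} for a suitable constant κ. If σ ≥ 3, or if σ = 2 and h ≤ 2^{k/2}, the answer is 2^{(σ−1)k²−(log h)²+o(k²)}. The lower bound holds in the whole range for every σ ≥ 2, also for randomized learners. It concerns RFSA hypotheses, and we make no claim about learners that submit arbitrary NFA.

Under the same conditions, the same expression counts the languages that have a k-state RFSA but no h-state DFA. So the following strategy has optimal leading exponent: learn the target as a DFA if that DFA is small enough, and otherwise *try the remaining languages one by one*. For the lower bound, we build about that many RFSA, each of which reveals its prime residuals only after reading a description of its own transitions. For the upper bound, we compress the transition table of an RFSA with a large DFA.

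Several ingredients are borrowed. Letting one letter address the states while the others carry arbitrary transitions is how [Domaratzki *et al.*, 2002] obtain 2^{(σ−1)k²} NFA languages. Antichains of state sets yield large canonical RFSA in [Denis *et al.*, 2002]. Combination locks go back to [Moore, 1956], and NFA that detect ill-formed words to [Meyer and Stockmeyer, 1972]. The final adversary argument is that of [Angluin, 1988]. Counting by regular partitions follows [Erdős *et al.*, 1986], and our learner uses halving with certificates [Hegedűs, 1995; Hellerstein *et al.*, 1996].

## 2 Preliminaries

Throughout, Σ is an alphabet of σ ≥ 2 letters, two of which are a and b. Asymptotic notation may depend on σ. The empty word is ε, logarithms are binary, and H is the binary entropy function. For θ ≤ 1/2, a set of size ℓ has at most 2^{H(θ)ℓ} subsets of size at most θℓ. A set *misses* another if they are disjoint.

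An NFA is a tuple (Q, Q₀, F, δ) with δ : Q × Σ → 2^Q, extended to sets and words as usual. We write L_q for the language accepted from q, and L_S for the union of the L_q with q ∈ S. The states in δ(Q₀, u) are *active* after u.

**Residual Finite-State Automata.** The *residuals* of L are the languages u⁻¹L = {v | uv ∈ L}. Their number is the size of the minimal complete DFA of L.

**Definition 1 (Primes, RFSA)** *A residual of L is* prime *if it is non-empty and is not a union of other residuals of L. An NFA accepting L is an* RFSA *if every L_q is a residual of L.*

We use the following facts from [Denis *et al.*, 2002]. Every residual of a regular language L is a union of primes. Every prime is the language of some state in every RFSA for L. The *canonical RFSA* R(L) has exactly one state per prime. Thus L has an RFSA with at most k states iff it has at most k primes. It then has at most 2^k residuals.

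**Learning with Bounded Hypotheses.** A membership query asks whether a word belongs to the target. An equivalence query submits an automaton. It is answered either by *yes* or by an arbitrary word on which the automaton is wrong.

**Definition 2 (Cost)** *Let h ≥ k be integers. A learner is* h-bounded *if it submits only RFSA with at most h states. By* cost(k, h) *we denote the least worst-case number of queries, of both kinds together, with which a deterministic h-bounded learner outputs R(L) for every target L with at most k primes.*

The learner knows k and h, and its computation is unrestricted.

## 3 Succinct Residual Finite-State Automata

Let N(k, h) be the number of languages with at most k primes and more than h residuals. We first construct many such languages that are hard to tell apart. We then bound N(k, h) from above.

**Checking Counts with Few States.** To obtain the right constant in the exponent, all auxiliary parts of our automata must fit into o(k) states.

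**Definition 3 (Counting Test)** *A* counting test *consists of a number t and an NFA in which some transitions are marked. A word* violates *the test if it has an accepting run whose number of marked steps differs from t.*

**Lemma 1** *If the NFA of a counting test has O(1) states, then the violating words are accepted by an NFA with O(√(t+1)) states.*

*Proof:* There is a unary NFA with O(√(t+1)) states that accepts all lengths except t. This is folklore [Gasarch *et al.*, 2020], and we recall the construction for t ≥ 4. Let ℓ = ⌊√t⌋. The largest integer that is not a non-negative integer combination of ℓ and ℓ+1 is f = ℓ²−ℓ−1. Take a path of t−f ≤ 3ℓ+1 steps to a final state that lies on cycles of lengths ℓ and ℓ+1. This accepts all lengths above t and rejects t. Two further cycles accept the lengths that differ from t modulo ℓ+1 or modulo ℓ+2. These include all lengths below t.

Run this automaton alongside the test, advancing it on marked transitions only. □

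**From Patterns to RFSA.** Fix p ≥ 1 and an odd c ≥ 3, and let r = p + c. Let s be the least integer with s ≥ r+2 and s ≡ 1 (mod 2c). Then s ≤ 3r.

Most states of our automata lie on two *tracks*: a path P with states P₀, …, P_{p−1} and a cycle C with states C₀, …, C_{c−1}. We write |P| = p and |C| = c. The tracks have *exit words* E_P = aabb and E_C = aabab.

**Definition 4 (Pattern)** *A* block *is a triple (d, X, Y) ≠ (b, C, C), where d ∈ Σ∖{a} and X, Y are tracks. A* pattern *Z assigns to each block and each 0 ≤ i < |X| a set Z(d, X, Y, i) ⊆ {0, …, |Y|−1} of size ⌊|Y|/2⌋.*

The sum of |X||Y| over all blocks is (σ−1)r² − c². A pattern consists of O(r) sets, each of which can be chosen in at least 2^{|Y|}/(r+1) ways. So the number of patterns is at least

$$2^{(\sigma-1)r^2-c^2-O(r\log r)}. \tag{1}$$

Patterns are spelled out by words of the following form.

**Definition 5 (Frame)** *A* probe *for the block (d, X, Y) is a word*

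$$a^e b\;\; a^i\, d\, a^j\;\; E_Y\;\; a^t b\;\; y\, b \qquad (e\in\{0,1\},\ \ i,j,t\ge 0,\ \ y\in(a^+b)^*).$$

*Its* header *is a^e b, and it is* armed *if e = 1. A* sweep *is a sequence of probes followed by aab. A* section *is a sequence of sweeps, all for the same block, followed by aaab. A* frame *consists of one section per block, in a fixed order.*

A DFA whose size depends only on σ parses frames from left to right and recognizes where they end. In particular, no frame is a proper prefix of another. A frame is *valid* if the section of each block (d, X, Y) satisfies the following conditions.

1. There are |X| sweeps. Each has |Y| probes, of which ⌊|Y|/2⌋ are armed.
2. Each probe has i+j+t = 3r. The first probe of each sweep has j = 0, and the first probe of the section has i = 0.
3. Consecutive probes of a sweep, with exponents (i, j, t) and (i′, j′, t′), satisfy j+t+i′ = 3r and t+i′+j′ = 3r+1.
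4. The last probe of a sweep and the first probe of the next satisfy j+t+i′ = 3r+1.

Given condition 2, condition 3 says that i′ = i and j′ = j+1, and condition 4 says that i′ = i+1. Hence probe number j of sweep number i, counted from 0, has exponents i, j and t = 3r−i−j ≥ r+2. A valid frame *spells* the unique pattern Z in which Z(d, X, Y, i) lists the armed probes of sweep i.

Each requirement above is a counting test of constant size with a number that is O(r). Its NFA parses the frame, guesses the place to be checked, and marks the letters to be counted. By Lemma 1, an NFA 𝒢 with O(√r) states accepts exactly the invalid frames. We assume that a final state can be reached from each state of 𝒢.

A second set of words will produce many residuals. Put g₀ = a^s b and g₁ = a^{s+c} b, and let

$$W=\{\,g_{z_{c-2}}\cdots g_{z_1}g_{z_0}\ \mid\ z_i\in\{0,1\},\ \textstyle\sum_i z_i=(c-1)/2\,\}.$$

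For u ∈ W, let I(u) = {i | z_i = 1}, regarded as a set of residues modulo c.

Note that s is odd and s+c is even. A word lies in Wa\* iff it consists of c−1 factors a^ℓ b and a final run of a's, where each odd ℓ equals s, each even ℓ equals s+c, and exactly (c−1)/2 of the ℓ are even. By Lemma 1, an NFA 𝒢′ with O(√r) states accepts Σ\* ∖ Wa\*. Define

$$K=\Sigma^*\setminus\{ua^j\mid u\in W,\ (-j \bmod c)\notin I(u)\},\qquad L_\circ=aK\cup b\Sigma^* .$$

**Lemma 2** *The languages u⁻¹K with u ∈ W are distinct primes of L∘. There are at least 2^{c−1}/c of them.*

*Proof:* For v ∈ Wa\*, the complement of v⁻¹K consists of the words a^j with j in certain (c+1)/2 residue classes modulo c. So none of these residuals strictly contains another. For u ∈ W, the classes determine u.

Every other non-empty residual of L∘ is L∘, or Σ\*, or v⁻¹K with v ∉ Wa\*. All of these contain a⁺, so none is contained in u⁻¹K. Hence u⁻¹K is a minimal non-empty residual and thus prime. Finally, |W| is the middle binomial coefficient of order c−1. □

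**Definition 6 (NFA of a Pattern)** *The NFA 𝒜_Z consists of the following parts.*

- Tracks. *The letter a maps P_i to P_{i+1} for i < p−1, and C_i to C_{(i+1) mod c}. The letter b maps C_i to itself for i < c−1. For each block (d, X, Y), each i < |X| and each j < |Y|, there is a d-transition from X_i to Y_{|Y|−1−j} iff j ∉ Z(d, X, Y, i).*
- Exits. *A state ⊤ has a loop for every letter. From the last state of each track Y, a chain of new states labelled E_Y leads to ⊤.*
- Parser. *Take the complete DFA that parses frames, and remove the transitions leaving the state f₀ that is reached at the end of a frame. Each transition that completes the header of an armed probe for (d, X, Y) gets X₀ as an additional target.*
- Checkers. *Take 𝒢 and 𝒢′. Each transition into a final state of 𝒢 gets ⊤ as an additional target.*
- Loader. *The letter a swaps two states* even *and* odd. *The letter b maps both to* even, *and it also maps* even *to C₀.*
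- Start. *The only initial state ι leads by a to* even *and to the initial states of 𝒢′. It leads by b to the initial states of the parser and of 𝒢.*
- Selector. *Let q₁, …, q_ℓ be all states introduced so far, except the P_i and C_i with i ≥ 1. For 1 ≤ i ≤ ℓ, add a state f_i, an a-transition from f_{i−1} to f_i, and a b-transition from f_i to q_i.*

*The final states are ⊤, C₀, all states of the parser, and the final states of 𝒢′.*

This automaton has r + O(√r) states. Let L_Z be its language.

**Lemma 3** *We have L_Z ⊆ L∘. Every word of L∘ ∖ L_Z has a prefix bw, where w is a valid frame that spells Z.*

*Proof:* Both languages contain only words that start with a or b.

Consider a word av. If v ∉ Wa\*, then 𝒢′ makes 𝒜_Z accept, and av ∈ L∘. Now let v = ua^j with u ∈ W. Then 𝒢′ rejects v. No exit word occurs in v, so ⊤ is not reached. Each b of u follows at least p letters a, so it is read while no state of P is active. Consequently, a factor g_z rotates the active states of C by one position and then adds C₀ iff z = 1. There are only c−1 factors, so C_{c−1} is never active when a b is read. After au, the active states of C are therefore the C_i with i ∈ I(u). Thus av is accepted iff (−j mod c) ∈ I(u), that is, iff av ∈ L∘.

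All words bv belong to L∘. If no proper prefix of v is a frame, the parser makes 𝒜_Z accept. If v starts with an invalid frame, 𝒢 leads to ⊤. Suppose that v starts with a valid frame spelling Z′ ≠ Z. Corresponding sets of Z and Z′ have equal size, so there is some j ∈ Z′(d, X, Y, i) ∖ Z(d, X, Y, i). The corresponding probe is armed, and its header activates X₀. From there, a^i d a^j E_Y leads through X_i, Y_{|Y|−1−j} and Y_{|Y|−1} to ⊤. □

**Lemma 4** *𝒜_Z is an RFSA, and L_Z ≠ L∘.*

*Proof:* Let w be the valid frame that spells Z and has y = (a^s b)^{c+1} in every probe. We claim that δ(ι, bw) = {f₀}.

No prefix of w is an invalid frame, so 𝒢 does not lead to ⊤. No state of 𝒢 is active after bw, since otherwise w or an extension of w would be an invalid frame.

For the tracks, we show by induction that no track state is active between probes and that no exit is completed. Unarmed probes and the end markers of sweeps and sections activate no track state. So consider an armed probe with exponents i, j, t.

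After the factor a^t, no state of P is active. The same holds whenever a b of y is read, because s ≥ p. Hence, from a^t on, nothing passes from P to C. Each factor a^s b rotates the active states of C by one position and then deletes C_{c−1}. After c such factors, C is empty. After the first p ≤ s−2 letters of the last factor, P is empty as well.

Each exit word consists of aa followed by bb or bab. Between the header and the last factor of y, every b is followed by aa, except for the first b of E_Y. So the only exit word that begins while a track state is active is the factor E_Y displayed in Definition 5. When it begins, Y_{|Y|−1} is active iff X_i has a d-transition to Y_{|Y|−1−j}. There is no such transition, since j ∈ Z(d, X, Y, i). Thus every run that enters an exit chain dies, and it does so before the frame ends. This proves the claim.

It follows that δ(ι, bwa^i) = {f_i} and δ(ι, bwa^i b) = {q_i} for 1 ≤ i ≤ ℓ. From {X₀}, the word a^i leads to {X_i} for i < |X|. So each state is the only active state after some word, and its language is a residual. Finally, no state is active after bwb, so bwb ∈ L∘ ∖ L_Z. □

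**Theorem 1** *There is a constant κ such that the following holds for all large k and all 1 ≤ h ≤ 2^{k−κ√k}. There are a language L∘ with more than h primes and at least*

$$2^{(\sigma-1)k^2-(\log h)^2-O(k^{3/2})}$$

*languages L_Z ⊆ L∘, each with at most k primes and more than h residuals, such that the sets L∘ ∖ L_Z are non-empty and pairwise disjoint.*

*Proof:* Choose r = k − O(√k) so that 𝒜_Z has at most k states however r is split into p and c. Let c be the least odd integer with c ≥ log h + log k + 2. For κ large enough, p = r − c ≥ 1.

We have 2^{c−1}/c > h. By Lemma 2, L∘ has more than h primes and K has more than h residuals. Lemma 3 gives a⁻¹L_Z = K, so L_Z has more than h residuals, too. By Lemma 4, L_Z has at most k primes and differs from L∘. The differences are disjoint by Lemma 3, since a word has at most one frame as a prefix. The count follows from (1). □

**From RFSA to Short Descriptions.** Of the σk² possible transitions, the construction gives up about k² to reach states one at a time. It gives up another (log h)² to produce h residuals. To prove it optimal, we must rule out that the same part of the transition table serves both purposes. For this we use a third constraint: a transition carries information about the language only if some word can detect it.

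In an NFA, a *row* is a pair ρ = (q, x) ∈ Q × Σ, with content δ(ρ) = δ(q, x). A *column* is a pair γ = (x, q′) ∈ Σ × Q, with content col(γ) = {q | q′ ∈ δ(q, x)}.

**Definition 7 (Normal NFA)** *A row ρ is* short *if |δ(ρ)| ≤ 1. It is* closed *if δ(ρ) = {q | L_q ⊆ L_{δ(ρ)}}. An NFA with Q = {1, …, k} is* normal *if every row is short or closed, and at least k−1 rows are short.*

**Lemma 5** *Every language L with at most k primes is accepted by a normal NFA with k states.*

*Proof:* Let L′ ≠ L be a prime, say L′ = (ux)⁻¹L. Write u⁻¹L as a union of primes L_i. Then L′ is the union of the residuals x⁻¹L_i, so it equals one of them.

Take one state for each of the k′ primes, and k−k′ further states that stand for ∅ and have empty rows. For each prime L′ ≠ L, choose a row (L_i, x) with x⁻¹L_i = L′ and give it the content {L′}. These rows are distinct. Every remaining row (L″, x) contains all states that stand for subsets of x⁻¹L″. A state is final if its language contains ε, and initial if its language is contained in L.

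By induction on the length of words, each state accepts the language it stands for. So the NFA accepts L, and the remaining rows are closed. At least (k′−1) + (k−k′) rows are short. □

For a letter x, let Im(x) = {δ(S, x) | S ⊆ Q}.

**Lemma 6** *If the language of a k-state NFA has more than h residuals, then two distinct letters x satisfy |Im(x)| ≥ h·2^{−o(k)}.*

*Proof:* The powers of a binary relation on k points are periodic from exponent (k−1)²+1 on, and the period is at most the largest order of a permutation of k points [Markowsky, 1977]. That order is 2^{O(√(k log k))} [Landau, 1903]. So there are 2^{o(k)} distinct powers.

Let x₁ maximize |Im(x)|, and let x₂ maximize it among the other letters. Every reachable set has the form δ(S, x₁^j), where S = Q₀ or S ∈ Im(x) for some x ≠ x₁. Hence h < σ·|Im(x₂)|·2^{o(k)}. □

Fix 0 < θ ≤ 1/10. Consider a partition of Q, whose parts we call *clusters*. A set is *large* on a cluster R if it contains at least θ|R| elements of R, and *small* on R otherwise. For non-empty R, S ⊆ Q, let d_x(R, S) be the fraction of pairs in R × S that are x-transitions. For clusters R and S, the triple (R, x, S) is *regular* if |d_x(R′, S′) − d_x(R, S)| ≤ θ for all large R′ ⊆ R and S′ ⊆ S. We need the following form of the regularity lemma [Szemerédi, 1978].

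**Lemma 7** *There is a number J, depending only on θ and σ, such that every k-state NFA has a partition into at most J clusters for which the sum of |R||S| over all irregular triples is at most θk².*

*Proof:* Start with one cluster, and consider the sum of |R||S|·d_x(R, S)² over all triples. It lies between 0 and σk². Under a refinement, the contribution of (R, x, S) grows by the sum of |R′||S′|·(d_x(R′, S′) − d_x(R, S))² over the new cells R′ × S′ ⊆ R × S.

If the partition is not yet as required, refine it by a witnessing pair of subsets for each irregular triple. By the Cauchy–Schwarz inequality, each such triple gains at least θ⁴|R||S|. The total gain is at least θ⁵k². So the process stops within σ/θ⁵ steps, which bounds the number of clusters. □

Equip every normal NFA with such a partition, and write [q] for the cluster of q. A triple is *dense* if it is regular and has density at least 2θ. In a dense triple (R, x, S), any two large subsets have density at least θ. This has two consequences.

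- **(R1)** If O is large on S, fewer than θ|R| states q ∈ R have δ(q, x) ∩ O = ∅. Symmetrically, if O is large on R, fewer than θ|S| states q′ ∈ S have col(x, q′) ∩ O = ∅.
- **(R2)** Fewer than θ|S| states q′ ∈ S have col(x, q′) small on R.

**Definition 8 (Skeleton, Weight)** *For a row ρ = (q, x), let D(ρ) be the union of the clusters S such that ([q], x, S) is dense and δ(ρ) is large on S. For a column γ = (x, q′), let D(γ) be the union of the clusters R such that (R, x, [q′]) is dense and col(γ) is large on R. Let B(ρ) be the set of columns γ with D(γ) ∩ D(ρ) = ∅.*

*A transition (q, x, q′) is* thin *if q′ ∉ D(q, x) or q ∉ D(x, q′).*

*The* skeleton *consists of Q₀, F, the partition, the dense triples, all sets D(ρ) and D(γ), the thin transitions, and the short rows with their contents.*

*The* weight *wt(ρ) is 0 if ρ is short, and min(|D(ρ)|, |B(ρ)|) otherwise.*

The skeleton determines the weights. At most (1+2σ)θk² transitions lie in triples that are not dense. Each row and each column has at most θk elements in clusters on which it is small. So at most 5σθk² transitions are thin. For fixed θ, the rest of the skeleton takes O(k log k) bits. Hence the number of skeletons is at most

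$$2^{\sigma H(5\theta)k^2+o(k^2)}. \tag{2}$$

The next lemma is the central step. It says that a closed row can be described either by its own entries in D(ρ) or through the columns in B(ρ), whichever is shorter.

**Lemma 8** *A given skeleton belongs to at most*

$$2^{\sum_\rho \mathrm{wt}(\rho)+2\sigma^2H(\theta)k^2+\sigma k}$$

*normal NFA.*

*Proof:* Call O ⊆ Q *light* for a row ρ if O is small on every cluster contained in D(ρ), and likewise for a column. Applying (R1) to one cluster at a time gives the following fact.

> (∗) For every O and x, at most θk rows with letter x have a content that misses O although O is not light for them. The same holds for columns.

Call O *open* if it is a union of sets of the form T_v = {q | v ∈ L_q}.

We describe the NFA to a decoder who knows the skeleton. The decoder knows the short rows. From the thin transitions, it also knows δ(ρ) ∖ D(ρ) for every ρ.

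*First part of the description.* If ρ is not short and |D(ρ)| ≤ |B(ρ)|, we write down δ(ρ) ∩ D(ρ), which takes wt(ρ) bits. The other rows that are not short are called *indirect*. They are closed. For an indirect row ρ, we write down whether δ(ρ) misses F, and the set of columns

$$M(\rho)=\{(x,q')\mid L_{q'}\not\subseteq x^{-1}L_{\delta(\rho)}\}.$$

The content of each column in M(ρ) misses δ(ρ). If γ ∉ B(ρ), then δ(ρ) is not light for γ. By (∗), M(ρ) therefore has at most σθk elements outside B(ρ). So M(ρ) takes at most wt(ρ) + σH(θ)k bits.

*Claim.* For every row ρ, the decoder can now compute a set δ⁺(ρ) ⊇ δ(ρ) with this property: every open set that is light for ρ and misses δ(ρ) also misses δ⁺(ρ).

If ρ is not indirect, take δ⁺(ρ) = δ(ρ). Otherwise, start from D(ρ). Delete the contents of all columns in M(ρ) ∩ B(ρ), and delete F if δ(ρ) misses F. Then add δ(ρ) ∖ D(ρ). The decoder can do this, because every transition from D(ρ) in a column of B(ρ) is thin. The deleted sets miss δ(ρ), so δ⁺(ρ) ⊇ δ(ρ).

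Let O be open, light for ρ, and disjoint from δ(ρ). We show that each q ∈ O ∩ D(ρ) is deleted. Choose v with q ∈ T_v ⊆ O. Then v ∉ L_{δ(ρ)}. If v = ε, then T_v = F misses δ(ρ), and q is deleted. If v = xv′, choose q′ ∈ δ(q, x) with v′ ∈ L_{q′}. The word v′ shows that (x, q′) ∈ M(ρ). Moreover, col(x, q′) ⊆ T_v ⊆ O is small on every cluster in D(ρ), so (x, q′) ∈ B(ρ). Again, q is deleted. This proves the claim.

*Second part of the description.* Let ρ be indirect, and let M_x = {q′ | (x, q′) ∈ M(ρ)}. This set is open, being the union of the T_v with v ∉ x⁻¹L_{δ(ρ)}. Since ρ is closed, q belongs to δ(ρ) iff

- q ∉ F or δ(ρ) meets F, and
- δ(q, x) misses M_x for every letter x.

By the claim, the decoder can evaluate this criterion for each q such that M_x is light for (q, x) for all x. By (∗), at most σθk of the other states belong to δ(ρ). We write these down, using at most σH(θ)k bits.

The decoder now knows every row. Each of the σk rows has cost at most wt(ρ) + 2σH(θ)k + 1 bits. □

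It remains to bound the total weight. We isolate the calculation.

**Lemma 9** *Let α, η ∈ [0, 1] with σ ≥ 1+2α. Let β_x ≥ 0 for x ∈ Σ, with ∑β_x ≥ 1−η. Suppose that a real function λ on the rows satisfies the following.*

1. *λ ≥ η on all rows.*
2. *For each letter x, λ ≥ β_x on at least (1−η)k rows with letter x.*
3. *For each of two distinct letters, λ ≥ α on at least αk rows with that letter.*

*Then ∑_ρ min(λ(ρ), α) ≥ (α+α²)k.*

*Proof:* If η ≥ α, the sum is σαk, which suffices. Assume η < α. Put ᾱ = 1−α, μ_x = max(0, min(β_x, α) − η) and μ = ∑μ_x.

The excess min(λ, α) − η is non-negative. It is at least μ_x on at least (1−η)k rows with letter x. For each of the two special letters, it equals α−η ≥ μ_x on at least αk rows. So the total excess of a special letter x is at least α(α−η)k + max(0, ᾱ−η)μ_x k. That of any other letter x is at least max(0, ᾱ−η)μ_x k. Hence

$$\Delta:=\frac1k\sum_\rho\min(\lambda(\rho),\alpha)-\alpha-\alpha^2\ \ge\ -\alpha\bar\alpha+(\sigma-2\alpha)\eta+\max(0,\bar\alpha-\eta)\,\mu .$$

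Recall that σ−2α ≥ 1. If η ≥ ᾱ, then Δ ≥ η − αᾱ ≥ 0. Now let η < ᾱ. If some β_x ≥ α, then μ ≥ α−η, and

$$\Delta\ge-\alpha\bar\alpha+\eta+(\bar\alpha-\eta)(\alpha-\eta)=\eta^2\ge0 .$$

Otherwise, μ ≥ ∑(β_x−η) ≥ 1−(σ+1)η, and expanding gives

$$\Delta\ge\bar\alpha^2+\big((\sigma-3)\alpha-2\bar\alpha\big)\eta+(\sigma+1)\eta^2\ \ge\ \bar\alpha^2-3\bar\alpha\eta+3\eta^2\ \ge\ 0 .$$

The middle step uses (σ−3)α ≥ −ᾱ, which holds because σ ≥ 3 or α ≤ 1/2. □

**Theorem 2** *Let h = 2^{αk} with 0 ≤ α ≤ 1. If σ ≥ 3 or α ≤ 1/2, then*

$$\log N(k,h)\le(\sigma-1-\alpha^2)k^2+o(k^2).$$

*In all cases, log N(k, h) ≤ (σ−1−α(2α−1))k² + o(k²). The error terms are uniform in α.*

*Proof:* Fix θ, let k be large, and put α′ = max(0, α − 2H(θ)). Take a normal NFA whose language has more than h residuals. We check the assumptions of Lemma 9 for α′ and λ(ρ) = 1 + θ − wt(ρ)/k.

Choose a row ρ\* that maximizes min(|D(ρ\*)|, |B(ρ\*)|), and write this maximum as (1−η)k. Then assumption 1 holds.

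Let β_x k be the number of columns with letter x in B(ρ\*), so that ∑β_x ≥ 1−η. Take q ∈ D(ρ\*) and (x, q′) ∈ B(ρ\*). Then q ∉ D(x, q′). So either ([q], x, [q′]) is not dense, or it is dense and col(x, q′) is small on [q]. For given q and x, (R2) allows the second case for at most θk states q′. In the first case, q′ ∉ D(q, x). Hence |D(q, x)| ≤ (1−β_x+θ)k. Since |D(ρ\*)| ≥ (1−η)k, assumption 2 holds.

Let x be one of the two letters from Lemma 6. For I ∈ Im(x), put U = {q | δ(q, x) ⊆ I} and V = Q ∖ I. Since δ(U, x) = I, each of U and V determines I. Let Ū and V̄ be the unions of the clusters on which U and V, respectively, are large. Both U ∖ Ū and V ∖ V̄ have at most θk elements. So a given pair (Ū, V̄) arises from at most 2^{min(|Ū|,|V̄|)+H(θ)k} sets I. There are at most 4^J such pairs. By Lemma 6, one of them has |Ū|, |V̄| ≥ α′k.

No x-transition leads from U to V. So no triple (R, x, S) with R ⊆ Ū and S ⊆ V̄ is dense. Thus |D(q, x)| ≤ (1−α′)k for all q ∈ Ū, which gives assumption 3.

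At least k−1 rows are short, and they have λ ≥ 1. If σ ≥ 3 or α ≤ 1/2, Lemma 9 now yields

$$\sum_\rho\lambda(\rho)\ \ge\ \sum_\rho\min(\lambda(\rho),\alpha')+(k-1)(1-\alpha')\ \ge\ (1+\alpha'^2)k-1 .$$

Equivalently, ∑wt(ρ) ≤ (σ−1−α′²+σθ)k² + k. Together with Lemma 5, Lemma 8 and (2), this gives

$$\log N(k,h)\le\big(\sigma-1-\alpha^2+O(H(5\theta))\big)k^2$$

for all k beyond a threshold that does not depend on α. Letting θ tend to 0 proves the first statement. For the second, replace Lemma 9 by the bound ∑min(λ, α′) ≥ 2α′²k, which follows from assumption 3 alone. □

**Corollary 1** *Fix 0 < α < 1, and assume σ ≥ 3 or α ≤ 1/2. There are 2^{(σ−1+o(1))k²} languages with at most k primes. The fraction of them whose minimal DFA has more than 2^{αk} states is 2^{−(α²+o(1))k²}.*

*Proof:* Apply Theorems 1 and 2 with h = 1 and with h = 2^{αk}. Only two languages have a single residual. □

## 4 Learning with Small Hypotheses

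**The Algorithm.** Algorithm 1 first assumes that the target has at most h residuals, and repeatedly halves the set of candidates. If the assumption is refuted, it resorts to enumeration.

**Algorithm 1** (Σ; k; h ≥ k)

```
V := all languages with at most k primes and at most h residuals
WHILE V is not empty DO
    L' := the set of words that lie in more than half of the members of V
    IF L' has at most h residuals THEN
        submit R(L'); IF the answer is yes THEN RETURN R(L')
    ELSE
        choose words u_0, ..., u_h with distinct residuals of L'
        FOR all i < j DO
            choose v such that L' contains exactly one of u_i v, u_j v
            ask membership queries for u_i v and u_j v
    remove from V all languages that contradict an answer
FOR each L' with at most k primes and more than h residuals DO
    submit R(L'); IF the answer is yes THEN RETURN R(L')
```

**Lemma 10** *Algorithm 1 is h-bounded and learns every language with at most k primes using at most N(k, h) + O(k²h²) queries.*

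*Proof:* Every submitted language has at most h primes. A pass through the while loop asks at most h(h+1) queries. If it reveals a word on which the target differs from L′, at least half of V is removed. Otherwise, either the algorithm returns, or the answers exhibit h+1 distinct residuals and V becomes empty. Initially |V| ≤ 2^{σk²+2k}, so there are O(k²) passes. The target is never removed from V. If V becomes empty, the target is therefore one of the N(k, h) languages of the last loop. □

We can now prove our main result.

**Theorem 3** *Let κ be the constant of Theorem 1, and let k ≤ h ≤ 2^{k−κ√k}.*

1. *For every σ ≥ 2,*
$$\log \mathrm{cost}(k,h)\ \ge\ (\sigma-1)k^2-(\log h)^2-O(k^{3/2}).$$
*The same bound holds for randomized h-bounded learners that succeed with probability at least 1/2.*
2. *If σ ≥ 3 or h ≤ 2^{k/2}, then*
$$\log \mathrm{cost}(k,h)\ =\ (\sigma-1)k^2-(\log h)^2+o(k^2).$$

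*In contrast, cost(k, h) = O(k²4^k) for all h ≥ 2^k.*

*Proof:* Take L∘ and the languages L_Z from Theorem 1, and let T be the number of the latter. Answer all queries according to L∘. Since L∘ has more than h primes, every hypothesis differs from it. Return the length-lexicographically least word on which they differ.

Each answer thus concerns a single word. It is also a legal answer for L_Z unless that word lies in L∘ ∖ L_Z, and this happens for at most one Z. After t queries, at least T−t targets are consistent with all answers. So a deterministic learner needs at least T−1 queries.

For a randomized learner with at most t queries, choose Z uniformly, and give the answers above for as long as they are legal. For each outcome of the coins, all but at most t targets produce the same run, and its output is correct for at most one of them. So the success probability is at most (t+1)/T. This proves part 1.

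Part 2 follows from part 1, Lemma 10 and Theorem 2. For the last statement, run Algorithm 1 with h = 2^k and note that N(k, 2^k) = 0. □

**Remark 1** Adding a b-transition from ι to ⊤ turns 𝒜_Z into an NFA for L∘ with at most k states. Submitting this NFA would reveal Z at once. On our family, a single hypothesis that is *not* an RFSA thus replaces the whole search. Non-residual hypotheses, which appear as a complication in the design of NL\*, can be a great advantage.

**Remark 2** The counterexamples in the proof have length m < 2^{h+k}, and the targets have n ≤ 2^k residuals. For h = k, every polynomial in n and m is 2^{O(k)}. Hence, for every σ ≥ 2, polynomial query bounds like those of NL\* are incompatible with RFSA hypotheses no larger than the target's canonical RFSA. For σ ≥ 3, no bound polynomial in n and log m is achievable even with h = ⌊2^{k−κ√k}⌋.

**The Trade-off by means of an Example.** The table gives the asymptotic value of (log cost(k, h))/k² for two and three letters. The entries follow from Theorem 3 and, for two letters and large h, from Lemma 10 and the second bound of Theorem 2.

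| h | polynomial in k | 2^{k/2} | 2^{3k/4} | 2^{k−κ√k} | 2^k |
|---|---|---|---|---|---|
| σ = 3 | 2 | 7/4 | 23/16 | 1 | 0 |
| σ = 2 | 1 | 3/4 | between 7/16 and 5/8 | 0 | 0 |

By Corollary 1, the first column equals the exponent of trying every language in the class. With three letters, half of that exponent remains at h = 2^{k−κ√k}. It disappears by the time the minimal DFA of every target is an admissible hypothesis.

## 5 Future Work

For two letters and h = 2^{αk} with fixed 1/2 < α < 1, we have shown that the cost is 2^{Θ(k²)}, but we have not determined the constant. Lemma 9 is the only step that excludes this case.

The other open question concerns arbitrary NFA as hypotheses, where Remark 1 shows that our family is easy. We do not know whether NFA hypotheses of polynomial size suffice to learn every k-state RFSA with 2^{o(k²)} queries.
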